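# Balanced adaptation and the efficiency limit of adaptive Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of adaptive Markov chain Monte Carlo (MCMC) consists largely of showing that the perturbation caused by adaptation is negligible. We ask how much can be gained when it is not. For reversible, simultaneously uniformly ergodic transitions, the answer changes at the exponent 1/2 of waning adaptation. If the total amount of adaptation in $n$ steps is $o(n^{1/2})$, the asymptotic covariance of the ergodic averages is the arithmetic mean of the covariance operators of the transitions used. For every $p>1/2$, we give a rule with $o(n^p)$ switches under which it is their harmonic mean. The rule sees only the simulated states and serves all bounded test functions at once. No deterministic or random scan with the same frequencies does better, and the gain over all scans can be arbitrarily large. We prove that the harmonic mean is the local asymptotic minimax bound for waning adaptation based on the simulated states. When the frequencies are also learnt, the exact bound is given by the convex envelope of the asymptotic standard deviations of the transitions.

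## 1. Introduction

Since the adaptive Metropolis algorithm [15], the purpose of adaptive MCMC has been to find a good member of a family $\{P_s\}$ of $\pi$-invariant Markov transitions during the simulation. The benchmark is the best fixed transition. Central limit theorems say that a convergent adaptation has the asymptotic variance of its limit [5, 7, 19]; see also [4]. Recent almost sure and mean square bounds recover, or nearly recover, the rates of non-adaptive chains [17, 18]. Bandit allocation between Monte Carlo methods is likewise compared with the best single method [20].

Laitinen and Vihola [19] organise much of this theory around one condition. Adaptation is *$p$-waning* if the total variation distances between successive transitions sum to $o(n^p)$ over $n$ steps. The error of an ergodic sum consists of a martingale $M_n$, an adaptation term $A_n$ and a bounded remainder. The case $p=1$ makes $A_n$ negligible in the law of large numbers, and $p=1/2$ makes it negligible in the central limit theorem. Between these exponents the algorithm is valid, yet $A_n$ can be as large as $M_n$. Can an algorithm which knows nothing about its transitions make $A_n$ cancel a part of $M_n$, and how large a part?

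We answer this for reversible transitions. Let $\Sigma_s=(I+P_s)(I-P_s)^{-1}$ be the asymptotic covariance operator of $P_s$, and suppose that $P_s$ is used a fraction $w_s$ of the time. Under 1/2-waning the asymptotic covariance is $\sum_s w_s\Sigma_s$, so the usual benchmark cannot be beaten (Section 2). Our main result is that, for every $p>1/2$, a simple $p$-waning rule replaces it with

$$\Big(\sum_s w_s\Sigma_s^{-1}\Big)^{-1}.$$

The resulting variance can be far below that of every $P_s$ (Section 3). The rule, which we call *balanced adaptation*, runs the transitions in rounds. It tends to open each round with a transition whose past samples are sparse near the current state, and it estimates no variances (Section 4).

We then show that the harmonic mean cannot be improved by any waning rule and estimator based on the simulated states, in the local minimax sense. Nor can external adaptation improve it (Section 5). Learning the frequencies as well gives the exact efficiency limit for a given test function (Section 6). We end with a discussion (Section 7).

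Several ingredients have precedents. Balancing groups by a biased coin is familiar from clinical trials [21], and our selection probabilities have the linear form used in the self-balancing walk [1] and in kernel thinning [9]. Self-repellent random walks [8] also reduce variance by feedback from the empirical measure, but they use the target's weights and transitions which are not $\pi$-invariant. Information bounds are known for a single Markov chain [13, 14] and for Gibbs samplers with a prescribed scan [12], and our lower bounds follow that line of thought. The optimisation over frequencies is a version of Elfving's theorem [10]. We know of no earlier result which identifies the efficiency limit of waning adaptation or attains it with unweighted averages.

## 2. Adaptive MCMC with reversible transitions

Let $\mathbb X$ be a measurable space with a countably generated $\sigma$-algebra, and let $\mathbb S$ be a separable metric space. The transitions $P_s(x,A)$ are measurable in $(s,x)$, and we write

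$$d(s,s')=\sup_x d_{\rm tv}\big(P_s(x,\cdot),P_{s'}(x,\cdot)\big).$$

**Assumption (A1).** The process $(S_k,X_k)_{k\ge0}$ is adapted to a filtration $(\mathcal F_k)$, and $\mathbb P(X_{k+1}\in A\mid\mathcal F_k)=P_{S_k}(X_k,A)$.

**Assumption (A2).** Every $P_s$ is $\pi$-reversible, $d$ is continuous, and there are $C<\infty$ and $\rho\in(0,1)$ such that $d_{\rm tv}(P_s^k(x,\cdot),\pi)\le C\rho^k$ for all $s,x,k$.

Both assumptions are in force throughout. Any finite family of reversible uniformly ergodic transitions satisfies (A2), as do the random-walk Metropolis families of [19, Section 5].

Let $V_n=\sum_{k=1}^n d(S_k,S_{k-1})$. Adaptation is *weakly* or *strongly $p$-waning* if $n^{-p}V_n\to0$ in probability or almost surely, respectively. It has *frequencies* $w$, a finitely supported probability on $\mathbb S$, if $n^{-1}\#\{k<n:S_k=s\}\to w_s$ in probability for each $s$.

We write $\bar f=f-\pi(f)$, fix a test function with $\|\varphi\|_\infty\le1$, and study $Z_n=\sum_{k=1}^n\bar\varphi(X_k)$. The inner product and norm of $L^2(\pi)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\pi$, and $L^2_0(\pi)$ is the subspace of centred functions. The $L^q$ norm of a random variable is $\|\cdot\|_q$. The letter $K$ denotes constants which may change between occurrences.

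For bounded $f$, we have [19, Lemma 2 and proof of Lemma 8]

$$\|P_s^k\bar f\|_\infty\le2C\rho^k\|f\|_\infty,\qquad \|P_s^k\bar f-P_{s'}^k\bar f\|_\infty\le Kk\rho^{k-1}\|f\|_\infty\, d(s,s').\tag{1}$$

Hence $g_s^f=\sum_{k\ge0}P_s^k\bar f$ is bounded by $K\|f\|_\infty$ and solves the Poisson equation $g-P_sg=\bar f$. By duality, the same holds for $f$ with values in a separable Hilbert space. Define $\Sigma_sf=g_s^f+P_sg_s^f$. For real $f$, the asymptotic variance under $P_s$ is

$$\sigma_s^2(f)=\langle f,\Sigma_sf\rangle=\|g_s^f\|_\pi^2-\|P_sg_s^f\|_\pi^2.\tag{2}$$

By (1) and the spectral theorem, the spectrum of $P_s$ on $L_0^2(\pi)$ lies in $[-\rho,\rho]$. Thus $\Sigma_s$ extends to a self-adjoint operator on $L^2(\pi)$ which annihilates constants and satisfies $K^{-1}I\le\Sigma_s\le KI$ on $L^2_0(\pi)$. Inverses are always taken on $L_0^2(\pi)$. The map $s\mapsto\sigma_s(f)$ is continuous, by (1) for bounded $f$ and by approximation for $f\in L^2(\pi)$.

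Call a family of functions $(\psi_s)$ *regular* if it is jointly measurable, uniformly bounded, and $\|\psi_s-\psi_{s'}\|_\infty\le Kd(s,s')$. If $(g_s)$ is regular, then so is $(P_sg_s^2-(P_sg_s)^2)$. The following is the martingale decomposition of [5, 19].

**Lemma 1.** *If $(\psi_s)$ is regular, then*

$$\sum_{k=1}^n\bar\psi_{S_k}(X_k)=M_n+A_n+R_n,$$

*where $M_n$ is a martingale with bounded increments, $|A_n|\le KV_n$ and $|R_n|\le K$. Under weak 1-waning, the left side divided by $n$ tends to zero in probability.*

*Proof.* The family $g_s=g_s^{\psi_s}$ is regular by (1). Take

$$M_n=\sum_{k=1}^n\big[g_{S_{k-1}}(X_k)-P_{S_{k-1}}g_{S_{k-1}}(X_{k-1})\big],\qquad A_n=\sum_{k=1}^n\big[g_{S_k}(X_k)-g_{S_{k-1}}(X_k)\big],$$

and $R_n=P_{S_0}g_{S_0}(X_0)-P_{S_n}g_{S_n}(X_n)$. ∎

**Proposition 2.** *Under weak 1/2-waning, $\liminf_n \mathbb E[Z_n^2]/n\ge\inf_s\sigma_s^2(\varphi)$. If the adaptation also has frequencies $w$, then $Z_n/\sqrt n\to N\big(0,\sum_sw_s\sigma_s^2(\varphi)\big)$ in distribution.*

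*Proof.* Lemma 1 with $\psi_s=\varphi$ gives $(Z_n-M_n)/\sqrt n\to0$ in probability. Apply it again with $\psi_s=P_s(g_s^\varphi)^2-(P_sg_s^\varphi)^2$. This shows that the predictable quadratic variation of $M_n/\sqrt n$ differs from $n^{-1}\sum_{k<n}\sigma^2_{S_k}(\varphi)$ by a bounded quantity which vanishes in probability. The first claim follows because $M_n^2/n$ is uniformly integrable (Lemma 15 in Appendix A). The second follows from Lemma 16. ∎

## 3. The harmonic mean of covariance operators

For a finitely supported probability $w$ on $\mathbb S$, define

$$v_w(\varphi)=\Big\langle\bar\varphi,\Big(\sum_sw_s\Sigma_s^{-1}\Big)^{-1}\bar\varphi\Big\rangle .$$

We also define

$$\sigma_*(\varphi)=\inf\Big\{\sum_{i=1}^m\sigma_{s_i}(f_i)\;:\;m\ge1,\ s_i\in\mathbb S,\ f_i\in L^2(\pi),\ \sum_{i=1}^mf_i=\varphi\Big\}.$$

Thus $\sigma_*$ is the largest seminorm below all the $\sigma_s$, that is, the convex envelope of the usual benchmark $\inf_s\sigma_s$. For $u\in L^2_0(\pi)$, let

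$$J_w(u)=\sum_sw_s\langle u,\Sigma_s^{-1}u\rangle,\qquad J_*(u)=\sup_s\langle u,\Sigma_s^{-1}u\rangle.$$

The next lemma collects standard facts on parallel sums [2] and optimal design [10] in the form we need.

**Lemma 3.**

(i) *If $w=\sum_{i=1}^mw_i\delta_{s_i}$ with $w_i>0$, where the $s_i$ may repeat, then*

$$v_w(\varphi)=\min\Big\{\sum_iw_i\sigma_{s_i}^2(f_i)\;:\;f_i\in L^2(\pi),\ \sum_iw_if_i=\varphi\Big\}.$$

(ii) *$\sigma_*^2(\varphi)=\inf_wv_w(\varphi)$. The infimum may be restricted to rational weights on any dense subset of $\mathbb S$.*

(iii) *Suppose that $\varphi$ is not $\pi$-a.s. constant. With suprema over bounded non-zero $u\in L_0^2(\pi)$,*

$$\sup_u\frac{\langle u,\varphi\rangle^2}{J_w(u)}\ge v_w(\varphi),\qquad\sup_u\frac{\langle u,\varphi\rangle^2}{J_*(u)}\ge\sigma_*^2(\varphi).$$

*Proof.* Let $u_w=(\sum_sw_s\Sigma_s^{-1})^{-1}\bar\varphi$, so that $\langle u_w,\varphi\rangle=J_w(u_w)=v_w(\varphi)$. We have

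$$\sigma_{s_i}^2(f_i)\ge2\langle f_i,u_w\rangle-\langle u_w,\Sigma_{s_i}^{-1}u_w\rangle,$$

with equality for the admissible choice $f_i=\pi(\varphi)+\Sigma_{s_i}^{-1}u_w$. Averaging over $i$ gives (i).

In (i), Jensen's inequality gives $\sum_iw_i\sigma_{s_i}^2(f_i)\ge(\sum_i\sigma_{s_i}(w_if_i))^2\ge\sigma_*^2(\varphi)$. Conversely, if $\sum_if_i=\varphi$, then (i) gives $v_w(\varphi)\le\sum_i\sigma_{s_i}^2(f_i)/w_i$. The infimum of this bound over positive rational weights is $(\sum_i\sigma_{s_i}(f_i))^2$, which is continuous in the $s_i$. This proves (ii).

The ratios in (iii) are continuous on $L^2_0(\pi)\setminus\{0\}$, so boundedness of $u$ is no restriction. For the first, take $u=u_w$. For the second, the Hahn–Banach theorem provides $u\in L_0^2(\pi)$ with $\langle u,\varphi\rangle=\sigma_*(\varphi)$ and $\langle u,f\rangle\le\sigma_*(f)\le\sigma_s(f)$ for all $f$ and $s$. Taking $f=\Sigma_s^{-1}u$ shows that $J_*(u)\le1$. ∎

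We next compare $v_w$ with the asymptotic variance of the mixture $P_w=\sum_sw_sP_s$.

**Proposition 4.** *Let $g=(I-P_w)^{-1}\bar\varphi$ and $\sigma_{\rm mix}^2=\|g\|_\pi^2-\|P_wg\|_\pi^2$. Then*

$$v_w(\varphi)\le\sigma_{\rm mix}^2-\sum_sw_s\|P_sg-P_wg\|_\pi^2.$$

*If the $P_s$ are positive operators, then $v_w(\varphi)\ge\sigma_{\rm mix}^2/2$.*

*Proof.* Use $f_s=\pi(\varphi)+g-P_sg$ in Lemma 3(i), noting that $\sigma_s^2(f_s)=\|g\|_\pi^2-\|P_sg\|_\pi^2$. In the positive case,

$$\sum_sw_s\Sigma_s^{-1}\le I-P_w\le2(I-P_w)(I+P_w)^{-1},$$

and inversion reverses the order. ∎

Without positivity, the gain has no bound.

**Example 5.** Let $\pi$ be uniform on $\{-1,1\}^3$, let $\varphi(x)=x_1+x_2+x_3$, and fix $\epsilon\in(0,1/2)$. The transition $P_i$ flips coordinate $i$ with probability $1-\epsilon$ and draws the other two coordinates afresh. Then (A2) holds, $\Sigma_ix_i=\frac{\epsilon}{1-\epsilon}x_i$, and $\Sigma_ix_l=x_l$ for $l\neq i$. For uniform $w$,

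$$\sigma_i^2(\varphi)>2,\qquad v_w(\varphi)=\frac{9\epsilon}{1+\epsilon}.$$

Now let $(S_k)$ be any schedule drawn in advance. For each $k$, choose a coordinate other than $S_{k-1}$ and $S_k$. Its value at time $k$ is freshly drawn and is discarded at the next step. Given the schedule, these $n$ signs are independent of each other and of all remaining terms of $Z_n$. Hence $\mathbb E[Z_n^2]/n\ge1$ for every mixture and every scan order, whereas $v_w(\varphi)\to0$ as $\epsilon\to0$.

## 4. Balanced adaptation

Fix $s_1,\dots,s_m\in\mathbb S$ and let $w=m^{-1}\sum_i\delta_{s_i}$. Repetitions are allowed, so all rational weights are covered. In this section we replace the subscript $s_i$ with $i$.

Fix a measurable *feature map* $h:\mathbb X\to\ell^2$ with $|h|\le1$. We call $h$ *rich* if its coordinates span a dense subspace of $L^2(\pi)$. For example, if $(E_l)_{l\ge1}$ enumerates a generating algebra, then $h=(2^{-l}\mathbf 1_{E_l})_{l\ge1}$ is rich for every $\pi$. Choose exponents

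$$0<\beta<1,\qquad\max\Big\{1-\beta,\frac{1+\beta}2\Big\}<\alpha<1,\tag{3}$$

and set $L_j=\lceil j^\beta\rceil$, $\gamma_j=j^{-\alpha}$ and $t_j=m(L_1+\dots+L_j)$.

Round $j$ lasts from time $t_{j-1}$ to time $t_j$ and consists of one *run* of $L_j$ steps of each $P_i$. If the run of $P_i$ starts at time $t$, we write

$$T_{j,i}(f)=\sum_{k=t+1}^{t+L_j}\frac{f(X_{k-1})+f(X_k)}2 .$$

The algorithm maintains an *imbalance* $B_j$ in the Hilbert space

$$\mathbb H=\Big\{c\in(\ell^2)^m:\sum_ic_i=0\Big\},\qquad |c|^2=\sum_i|c_i|^2.$$

It starts from $B_0=0$, and round $j$ proceeds as follows.

1. Set $\theta_j=\gamma_jB_{j-1}/\max\{1,m\gamma_j|B_{j-1}|\}$.
2. Draw an index $\iota_j$, equal to $i$ with probability $\frac1m-\theta_{j,i}\cdot h(X_{t_{j-1}})$.
3. Run $P_i$ for $L_j$ steps, successively for $i=\iota_j,\iota_j+1,\dots,\iota_j+m-1$ modulo $m$.
4. Set $B_{j,i}=B_{j-1,i}+T_{j,i}(h)-\frac1m\sum_{i'}T_{j,i'}(h)$.

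Step 2 defines a probability distribution because $\theta_j\in\mathbb H$ and $|\theta_j|\le1/m$. We let $\mathcal F_k$ be generated by $X_0,\dots,X_k$ and the $\iota_j$ with $t_{j-1}\le k$, so that (A1) holds. The adaptation has frequencies $w$. Since $t_j\ge j^{1+\beta}/2$, it makes $O(n^{1/(1+\beta)})$ switches in $n$ steps, and is strongly $p$-waning for all $p>1/(1+\beta)$.

For $c\in\mathbb H$, define

$$Q(c)=\frac1m\sum_{i=1}^m\sigma_i^2(\varphi-c_i\cdot h),\qquad\nu=\inf_{c\in\mathbb H}Q(c).\tag{4}$$

**Theorem 6.** *Under balanced adaptation, for every bounded $\varphi$ and every initial distribution,*

$$\frac{Z_n}{\sqrt n}\to N(0,\nu)\quad\text{in distribution},\qquad\frac{\mathbb E[Z_n^2]}n\to\nu.$$

*We always have $v_w(\varphi)\le\nu\le\sum_sw_s\sigma_s^2(\varphi)$. If $h$ is rich, then $\nu=v_w(\varphi)$.*

With $\beta>1$, the same algorithm would be 1/2-waning, and Proposition 2 would give the arithmetic mean.

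Here is the heuristic. Let $m=2$, and let $h=\varphi$ be a centred common eigenfunction with $\Sigma_i\varphi=\lambda_i\varphi$. Tilting the starting point of a run shifts its sum in proportion to $\lambda_i$. The totals collected by the two transitions are therefore roughly $M^1-\tau\lambda_1$ and $M^2+\tau\lambda_2$, where $M^1,M^2$ are martingales and $\tau$ is the accumulated tilt. Balance makes the totals equal, and their common value is then $(\lambda_2M^1+\lambda_1M^2)/(\lambda_1+\lambda_2)$. The sampler has carried out inverse variance weighting without estimating a variance.

We prepare the proof with three results. In them, $x\lesssim y$ means $x\le Km^Ky$, where $K$ depends only on $C,\rho,\alpha,\beta$ and the order of the moment concerned. This uniformity is needed in Section 6.

With $g=g_i^f$, the identities $\bar f=g-P_ig$ and $\Sigma_if=g+P_ig$ give

$$\frac{\bar f(x)+\bar f(y)}2=\big[g(y)-P_ig(x)\big]+\frac{\Sigma_if(x)-\Sigma_if(y)}2.\tag{5}$$

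Along a run of $P_i$, the bracketed terms are martingale differences and the last terms telescope. For a tuple $f=(f_1,\dots,f_m)$, let $Y_j(f)=\sum_iT_{j,i}(\bar f_i)$. Let $W_j(f)$ be the sum of the corresponding martingale differences over round $j$.

Let $\mathbf h_i(x)\in\mathbb H$ have $i'$th component $(\mathbf 1(i=i')-1/m)h(x)$. Then $|\mathbf h_i|\le1$, $\sum_i\mathbf h_i=0$, and $c\cdot\mathbf h_i=c_i\cdot h$ for $c\in\mathbb H$. The runs of a round have equal lengths, so the centring cancels and $B_j-B_{j-1}=Y_j(\mathbf h)$.

**Lemma 7.** *Let $f^1,f^2,\dots$ be deterministic tuples of measurable functions with values in a separable Hilbert space, all bounded in norm by $b$. Define $\zeta_l$ by*

$$Y_l(f^l)=W_l(f^l)-\frac12\sum_i\pi\big((\theta_{l,i}\cdot h)\,\Sigma_if_i^l\big)+\zeta_l.$$

*Then $\|\sum_{l\le j}\zeta_l\|_q\lesssim b\sqrt j$ for every $q\ge2$.*

*Proof.* Let $\mathcal G_l=\sigma(X_0,\dots,X_{t_l},\iota_1,\dots,\iota_l)$. By (5), the difference $U_l=Y_l(f^l)-W_l(f^l)$ is half the sum, over $i$, of $\Sigma_if_i^l$ at the start of run $i$ minus its value at the end. In particular, $|U_l|\lesssim b$.

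Every evaluation point except $X_{t_{l-1}}$ is the end of a run of length $L_l$. Given $\mathcal G_{l-1}$ and $\iota_l$, its law is therefore within $C\rho^{L_l}$ of $\pi$. Since $\pi(\Sigma_if_i^l)=0$,

$$\big|\mathbb E[U_l\mid\mathcal G_{l-1}]-F_l(\theta_l,X_{t_{l-1}})\big|\lesssim b\rho^{L_l},\qquad F_l(\theta,x)=\frac12\sum_i\Big(\frac1m-\theta_i\cdot h(x)\Big)\Sigma_if_i^l(x).$$

Put $\bar F_l(\theta,x)=F_l(\theta,x)-\pi(F_l(\theta,\cdot))$. Up to an error $\lesssim b\rho^{L_l}$, which is summable,

$$\zeta_l=\big(U_l-\mathbb E[U_l\mid\mathcal G_{l-1}]\big)+\bar F_l(\theta_l,X_{t_{l-1}}).$$

The first terms are bounded martingale differences, and Lemma 15 controls their sum.

On $|\theta|\le1/m$, both $|\bar F_l|$ and its Lipschitz constant in $\theta$ are $\lesssim b$. For $l\ge2$, define $\theta_l'$ as in step 1 but with $B_{l-2}$ in place of $B_{l-1}$. Then $\bar F_l(\theta_l',X_{t_{l-1}})$ is $\mathcal G_{l-1}$-measurable, and its conditional mean given $\mathcal G_{l-2}$ has norm $\lesssim b\rho^{L_{l-1}}$. By Lemma 15, the sum of these terms has $L^q$ norm $\lesssim b\sqrt j$.

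Finally, projection onto a ball is 1-Lipschitz. Hence (5), Lemma 15 and (3) give

$$\|\theta_l-\theta_l'\|_q\le\gamma_l\|Y_{l-1}(\mathbf h)\|_q\lesssim\gamma_l\sqrt{L_l}\lesssim l^{-1/2}.$$

Replacing $\theta_l$ with $\theta_l'$ thus costs $\lesssim b\sqrt j$ in total. ∎

Define an operator $\Gamma$ on $\mathbb H$ and a vector $a\in\mathbb H$ by

$$c\cdot\Gamma c'=\frac12\sum_i\langle c_i\cdot h,\Sigma_i(c_i'\cdot h)\rangle,\qquad c\cdot a=\frac12\sum_i\langle c_i\cdot h,\Sigma_i\varphi\rangle.$$

By reversibility, $\Gamma$ is self-adjoint and

$$mQ(c)=mQ(0)-4a\cdot c+2c\cdot\Gamma c.\tag{6}$$

Moreover, $|a|\lesssim1$, and $0\le\Gamma\le KI$ with $K$ independent of $m$. The next lemma shows that the truncation in step 1 is harmless.

**Lemma 8.** $\sum_{l\ge1}\|\gamma_lB_{l-1}-\theta_l\|_2\lesssim1$.

*Proof.* Write $\theta_l=\gamma_l'B_{l-1}$ with a random $\gamma'_l\in(0,\gamma_l]$. Lemma 7 with $f^l=\mathbf h$, together with Lemma 15, gives

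$$B_j=N_j-\sum_{l\le j}\gamma_l'\Gamma B_{l-1},\qquad N_0=0,\qquad\|N_j\|_q\lesssim j^{(1+\beta)/2}\quad(q\ge2).$$

Solving the recursion pathwise,

$$B_j=N_j-\sum_{l=1}^j\gamma_l'\Gamma\prod_{k=l+1}^j(I-\gamma_k'\Gamma)\,N_{l-1}.$$

We have $|1-x|\le e^{-x+x^2}$ for $x\ge0$, and $\sum_k\gamma_k^2<\infty$. Also $\lambda e^{-\lambda x}\le K/(1+x)$ for $0\le\lambda\le\|\Gamma\|$. By the spectral theorem, the operator multiplying $N_{l-1}$ has norm at most $K\gamma_l'/(1+\sum_{k=l}^j\gamma_k')$. These bounds sum to at most $K\log(1+j)$. Therefore $|B_j|\le K\log(1+j)\max_{l\le j}|N_l|$, and

$$\|B_j\|_{2q}\lesssim j^{(1+\beta)/2+1/(2q)}\log(1+j).$$

The difference $\gamma_lB_{l-1}-\theta_l$ vanishes unless $m\gamma_l|B_{l-1}|>1$, so its norm is at most $(m\gamma_l|B_{l-1}|)^q$. Consequently,

$$\|\gamma_lB_{l-1}-\theta_l\|_2\lesssim l^{1/2-q(\alpha-(1+\beta)/2)}\log^q(1+l).$$

By (3), this is summable for a sufficiently large fixed $q$. ∎

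The key step is a new martingale approximation of $Z_n$, which absorbs the adaptation term. Its coefficients come from gradient descent for $Q$, run backwards in time. They appear only in the proof.

**Proposition 9.** *There is $\delta>0$, depending only on $\alpha$ and $\beta$, with the following property. For every $n$ there are $(\mathcal F_k)$-martingale differences $\xi_{n,1},\dots,\xi_{n,n}$ and a deterministic number $\nu_n$ such that*

(i) $\max_k|\xi_{n,k}|\lesssim n^{1/2-\delta}$ *and* $\|Z_n-\sum_k\xi_{n,k}\|_2\lesssim n^{1/2-\delta}$;

(ii) $\|\sum_k\mathbb E[\xi_{n,k}^2\mid\mathcal F_{k-1}]-n\nu_n\|_2\lesssim n^{1-\delta}$;

(iii) $\nu-\nu_n\lesssim n^{-\delta}$, *and* $\nu_n-Q(c)\lesssim(1+|c|^2)n^{-\delta}$ *for every* $c\in\mathbb H$.

*Proof.* Choose $l_0$, depending only on $C,\rho,\alpha$, such that $\gamma_l\|\Gamma\|\le1$ for $l>l_0$. Let $t_j\le n<t_{j+1}$, so that $j^{1+\beta}\le2n$. If $j\le l_0$, then $n\lesssim1$ and we may take $\xi_{n,k}=0$ and $\nu_n=0$. Assume that $j>l_0$. Sums over $l$ below run over $l_0<l\le j$.

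Define

$$c^j=0,\qquad c^{l-1}=c^l+\gamma_l(a-\Gamma c^l).$$

By (6), this is a gradient step for the convex function $\Phi=mQ/4$. The usual descent estimate gives, for any $c\in\mathbb H$,

$$\Phi(c^{l-1})\le\Phi(c^l)-\frac{\gamma_l}2|\nabla\Phi(c^l)|^2\le\Phi(c)+\frac{|c^l-c|^2-|c^{l-1}-c|^2}{2\gamma_l}.$$

Multiply by $\gamma_l$ and sum. Taking $c=0$ and using $\Phi\ge0$ gives the first bound below. Using the monotonicity of $\Phi(c^l)$ gives the second:

$$|c^l|^2\lesssim j^{1-\alpha},\qquad Q(c^l)\le Q(c)+\frac{2|c|^2j^\alpha}{j-l}\qquad(l_0\le l<j).\tag{7}$$

Also $|a-\Gamma c^l|\le|a|$, because each step multiplies this vector by $I-\gamma_l\Gamma$.

Let $f_i^l=\varphi-c_i^l\cdot h$ for $l_0<l\le j$, and let $f^l=0$ otherwise. These functions are bounded by some $b\lesssim j^{(1-\alpha)/2}$. Lemma 7 reads

$$Y_l(\varphi,\dots,\varphi)-c^l\cdot(B_l-B_{l-1})=W_l(f^l)-\theta_l\cdot(a-\Gamma c^l)+\zeta_l.$$

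Summation by parts gives

$$\sum_lc^l\cdot(B_l-B_{l-1})=-c^{l_0}\cdot B_{l_0}+\sum_l\gamma_lB_{l-1}\cdot(a-\Gamma c^l).$$

The drift therefore cancels, apart from the truncation:

$$\sum_lY_l(\varphi,\dots,\varphi)=\sum_lW_l(f^l)+\sum_l\zeta_l+\sum_l(\gamma_lB_{l-1}-\theta_l)\cdot(a-\Gamma c^l)-c^{l_0}\cdot B_{l_0}.$$

For $t_{l_0}<k\le t_j$, let $\xi_{n,k}$ be the martingale differences making up $\sum_lW_l(f^l)$. Set $\xi_{n,k}=0$ for other $k$. The left side above differs from $Z_n$ by $\lesssim j^\beta$. By Lemmas 7 and 8 and (7), the last three terms have $L^2$ norm $\lesssim j^{(2-\alpha)/2}$. Both $2\beta$ and $2-\alpha$ are smaller than $1+\beta$, and $|\xi_{n,k}|\le Kb$. This proves (i).

Put $n\nu_n=\sum_lmL_lQ(c^l)$. During run $i$ of round $l$, the conditional variance of $\xi_{n,k}$ is $\psi_{l,i}(X_{k-1})$ for a deterministic function $\psi_{l,i}$. This function is bounded by $Kb^2$, and its $\pi$-mean is $\sigma_i^2(f_i^l)$ by (2). Apply (5) to $\psi_{l,i}$ on each run. The difference in (ii) becomes a sum of at most $t_j$ martingale differences and $2mj$ boundary terms, each bounded by $Kb^2$. Its $L^2$ norm is thus $\lesssim b^2j\lesssim j^{2-\alpha}$, which proves (ii).

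Finally, $n\nu_n\ge(t_j-t_{l_0})\nu$ and $n-(t_j-t_{l_0})\lesssim j^\beta$. In the other direction, (7) gives

$$n\nu_n\le nQ(c)+mL_j\big[Q(0)+2|c|^2j^\alpha(1+\log j)\big].$$

Since $\alpha<1$, these bounds prove (iii). ∎

*Proof of Theorem 6.* Proposition 9(iii) shows that $\nu_n\to\nu$. Parts (i) and (ii) then give convergence of the second moment and, with Lemma 16, the central limit theorem.

The functions $f_i=\varphi-c_i\cdot h$ have average $\varphi$, so Lemma 3(i) gives $v_w(\varphi)\le\nu\le Q(0)$. If $h$ is rich, any tuple in $L^2(\pi)$ with average $\varphi$ can be approximated in this form: choose $c_1,\dots,c_{m-1}$ by density and put $c_m=-\sum_{i<m}c_i$. Hence $\nu=v_w(\varphi)$. ∎

## 5. Lower bounds for waning and external adaptation

A *model* is a pair $(\pi,\{P_s\})$ satisfying (A2) with some constants. The distance between two models is $\sup_{s,x}d_{\rm tv}(P_s(x,\cdot),P'_s(x,\cdot))$.

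A *black-box rule* chooses $S_k$ as a measurable function of $X_0,\dots,X_k$ and a random seed $U$. These functions, the law of $U$ and the starting point $X_0=x_0$ are the same in all models. Covariance learning as in adaptive Metropolis is of this type, and so is balanced adaptation.

An *estimator* $\hat\mu_n$ is any measurable function of $(U,X_0,\dots,X_n)$. A constant estimator has no error in a suitable model, so we measure the risk over a neighbourhood:

$$\mathcal R_n(\eta)=\sup\; n\,\mathbb E'\big[(\hat\mu_n-\pi'(\varphi))^2\big],$$

where the supremum is over models $(\pi',\{P_s'\})$ within distance $\eta$ of the given one.

**Theorem 10.** *Consider a black-box rule which is weakly 1-waning in the given model. For any estimators and any $\eta>0$,*

$$\liminf_n\mathcal R_n(\eta)\ge\sigma_*^2(\varphi).$$

*If the rule has frequencies $w$ in the given model, then $\liminf_n\mathcal R_n(\eta)\ge v_w(\varphi)$.*

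We first record a standard perturbation fact.

**Lemma 11.** *For small $\eta$, all families $\{P'_s\}$ within distance $\eta$ of $\{P_s\}$ which have a common invariant law $\pi'$ satisfy the ergodicity bound in (A2) with the same constants $C',\rho'$. For bounded $f$, their asymptotic variances converge to $\sigma_s^2(f)$ uniformly as $\eta\to0$.*

*Proof.* The $k$-step transitions differ by at most $k\eta$ in total variation. The Dobrushin coefficient of $(P_s')^k$ is therefore at most $2C\rho^k+2k\eta$, which is below $1/2$ for a fixed large $k$ and all small $\eta$. This gives $C'$ and $\rho'$. Next, $d_{\rm tv}(\pi,\pi')\le k\eta+C\rho^k+C'(\rho')^k$ for every $k$. The series solving the Poisson equations thus converge term by term as $\eta\to0$, with a common geometric bound. The last claim follows from (2). ∎

*Proof of Theorem 10.* We may assume that $\varphi$ is not $\pi$-a.s. constant. Fix a bounded non-zero $u\in L_0^2(\pi)$, on which the constants below may depend. Let $G_s=\sum_{k\ge0}(-P_s)^ku$. By (1), the family $(G_s)$ is regular, and $G_s+P_sG_s=u$. For small $|\epsilon|$, define

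$$\pi^\epsilon=(1+\epsilon u)\pi,\qquad P_s^\epsilon(x,\mathrm dy)=\frac{1+\epsilon\big(G_s(x)+G_s(y)\big)}{1+\epsilon u(x)}P_s(x,\mathrm dy).\tag{8}$$

These are Markov transitions, and they are $\pi^\epsilon$-reversible because the numerator is symmetric. By Lemma 11 and the regularity of $(G_s)$, they form a model at distance $O(|\epsilon|)$. The quantity to be estimated is $\pi^\epsilon(\varphi)=\pi(\varphi)+\epsilon\langle u,\varphi\rangle$.

The rule is the same for all $\epsilon$, so the likelihood ratio of $(U,X_0,\dots,X_n)$ is the product of the $n$ ratios in (8). Each has conditional mean one when $\epsilon=0$ governs the process, and each equals $1+O(|\epsilon|)$. Fix $\tau>0$. For $|\epsilon|\le\tau/\sqrt n$, the second moment of the likelihood ratio is then at most $(1+K\epsilon^2)^n\le e^{K\tau^2}$.

The logarithmic derivative of the ratio in (8) is $G_s(y)-P_sG_s(x)+O(|\epsilon|)$. These derivatives are martingale differences in the perturbed model. Hence the Fisher information is

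$$\mathcal I_n(\epsilon)=\mathbb E_\epsilon\sum_{k=0}^{n-1}\psi_{S_k}(X_k)+O(n|\epsilon|),\qquad\psi_s=P_sG_s^2-(P_sG_s)^2.$$

The family $(\psi_s)$ is regular, and

$$\pi(\psi_s)=\langle(I-P_s)G_s,(I+P_s)G_s\rangle=\langle u,\Sigma_s^{-1}u\rangle.$$

Let $J=J_*(u)$, or $J=J_w(u)$ if the rule has frequencies $w$. By Lemma 1, the bounded random variable $\big(n^{-1}\sum_{k<n}\psi_{S_k}(X_k)-J\big)_+$ vanishes in probability in the given model. The Cauchy–Schwarz inequality and the bound on the likelihood ratio yield

$$\limsup_n\ \sup_{|\epsilon|\le\tau/\sqrt n}\frac{\mathcal I_n(\epsilon)}n\le J.$$

The van Trees inequality (Lemma 17 in Appendix B) now gives

$$\liminf_n\mathcal R_n(\eta)\ge\frac{\langle u,\varphi\rangle^2}{J+10/\tau^2}.$$

Let $\tau\to\infty$ and apply Lemma 3(iii). ∎

We now turn to *external* adaptation, where the whole sequence $(S_k)$ is drawn in advance, independently of $X_0$. This includes all deterministic and random scans. Here the bound needs neither waning nor a neighbourhood of models.

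**Theorem 12.** *For external adaptation with frequencies $w$ and $X_0\sim\pi$,*

$$\liminf_n\frac{\mathbb E[Z_n^2]}n\ge v_w(\varphi).$$

*Proof.* Use the models (8), started from $X_0\sim\pi^\epsilon$. Given the schedule, every $X_k$ has law $\pi^\epsilon$, so the ergodic average is unbiased for $\pi^\epsilon(\varphi)$. The Fisher information at zero is

$$\|u\|_\pi^2+\sum_{k<n}\mathbb E\langle u,\Sigma_{S_k}^{-1}u\rangle=nJ_w(u)+o(n).$$

Apply the Cramér–Rao inequality (Lemma 17) and Lemma 3(iii). ∎

**Remark 13.** If two transitions alternate at every step, each state ends one run and starts the other, so balance is automatic. Sum (5) with $f_i=\Sigma_{s_i}^{-1}u_w$, where $w$ is uniform and $u_w$ is as in the proof of Lemma 3. All boundary terms telescope, and the stationary alternating chain has asymptotic variance $v_w(\varphi)$. With Proposition 4, this recovers the advantage of systematic over random scan for two reversible transitions [3]. Example 5 shows that with three transitions, feedback can be necessary.

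## 6. Learning the frequencies

It remains to show that both bounds of Theorem 10 are attained. In this section $\hat\mu_n$ is the ergodic average, and $h$ is rich for every $\pi$.

**Theorem 14.**

(i) *Balanced adaptation satisfies $\lim_{\eta\downarrow0}\limsup_n\mathcal R_n(\eta)=v_w(\varphi)$ in every model.*

(ii) *For every $p>1/2$ and every bounded $\varphi$, there is a black-box rule which surely makes $o(n^p)$ switches in $n$ steps and satisfies, in every model,*

$$\lim_{\eta\downarrow0}\limsup_n\mathcal R_n(\eta)=\sigma_*^2(\varphi),\qquad\frac{Z_n}{\sqrt n}\to N\big(0,\sigma_*^2(\varphi)\big)\quad\text{in distribution}.$$

*Proof.* The lower bounds on the risk are given by Theorem 10. By Lemma 11, Proposition 9 holds uniformly on a small neighbourhood of any model, and each $Q(c)$ is continuous in the model. The limit in (i) is therefore at most $Q(c)$ for every $c$. This proves (i).

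For (ii), choose $\alpha,\beta$ as in (3) with $1/(1+\beta)<p$. Fix a countable dense set $\mathbb S_0\subset\mathbb S$. A *design* $D$ consists of a list $s_1,\dots,s_m\in\mathbb S_0$ and a vector $c\in\mathbb H$ with rational coordinates, finitely many of them non-zero. Write $Q(D)$ for the corresponding value of $Q(c)$ in (4). By Theorem 6 and Lemma 3(ii), $\inf_DQ(D)=\sigma_*^2(\varphi)$.

There are countably many designs. Exhaust them by increasing non-empty sets $\mathcal D_r$, each containing at most $r$ designs, all with $m\le r$ and $|c|\le r$.

The rule works in epochs $r=1,2,\dots$. In epoch $r$, put $b=\lceil2^{r/8}\rceil$. For each $D\in\mathcal D_r$ and each $i\le m$, run $P_{s_i}$ for $2b^2$ steps. Let $H_1,\dots,H_{2b}$ be the sums of $f=\varphi-c_i\cdot h$ over consecutive batches of length $b$, and compute

$$\hat\sigma_i^2=\frac1{2b^2}\sum_{l=1}^b(H_{2l}-H_{2l-1})^2.$$

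Let $\hat D_r$ minimise $m^{-1}\sum_i\hat\sigma_i^2$ over $\mathcal D_r$. Complete the epoch with $2^r$ steps of balanced adaptation for the list of $\hat D_r$, starting from the current state with the imbalance and round counter reset.

By time $n$, at most $1+\log_2n$ epochs have begun. There have been $O(n^{1/(1+\beta)}\log n)$ switches, and $O(n^{1/4}\log^3n)$ steps have been spent on estimation.

We first bound the estimation error. By (5), $H_{2l}-H_{2l-1}$ is a signed sum of $2b$ bounded martingale differences, plus a term bounded by $K\|f\|_\infty$. By (1) and (2), its second moment given the past of the two batches is $2b\sigma_{s_i}^2(f)+O(\sqrt b\,\|f\|_\infty^2)$. By Lemma 15, its fourth moment is $O(b^2\|f\|_\infty^4)$. Orthogonality of the conditionally centred squares gives

$$\|\hat\sigma_i^2-\sigma_{s_i}^2(f)\|_2\le K\|f\|_\infty^2b^{-1/2}.$$

Summing these errors over the designs, we obtain

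$$\mathbb E[Q(\hat D_r)]\le\min_{D\in\mathcal D_r}Q(D)+Kr^32^{-r/16}.\tag{9}$$

Let $n_r$ be the number of balanced steps made in epoch $r$ by time $n$. It is deterministic. Apply Proposition 9 to each balanced phase, conditionally on its past, and concatenate the martingale differences, inserting zeros during estimation. The number of epochs and the factors $m^K$ and $1+|c|^2$ are bounded by powers of $\log n$.

We obtain martingale differences $\xi_{n,k}$, bounded by $o(\sqrt n)$, whose sum is within $o(\sqrt n)$ of $Z_n$ in $L^2$. Their predictable quadratic variation is within $o(n)$ in $L^2$ of a random variable $\Lambda_n$ satisfying

$$n\sigma_*^2(\varphi)-o(n)\le\Lambda_n\le\sum_rn_rQ(\hat D_r)+o(n).\tag{10}$$

The left inequality uses $\nu\ge\sigma_*^2(\varphi)$ for every list. All error bounds are deterministic, and uniform over models with common constants in (A2).

By (9) and (10), $\mathbb E[\Lambda_n]/n\le Q(D)+o(1)$ for every fixed design $D$, with the same uniformity. The same bound follows for $\mathbb E[Z_n^2]/n$. Lemma 11 and the infimum over $D$ give the claim about $\mathcal R_n$. In a fixed model, this bound on $\mathbb E[\Lambda_n]$ and the left inequality in (10) force $\Lambda_n/n\to\sigma_*^2(\varphi)$ in $L^1$. Lemma 16 gives the central limit theorem. ∎

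## 7. Discussion

The exponent 1/2 separates two benchmarks. With 1/2-waning adaptation, the asymptotic standard deviation is at least $\inf_s\sigma_s(\varphi)$. With $p$-waning black-box adaptation, for any $p\in(1/2,1]$, the optimal value is the convex envelope $\sigma_*(\varphi)$. Balanced adaptation has the same frequencies as a plain cycle through the transitions, so its martingale term $M_n$ still has the arithmetic mean as its asymptotic variance. The entire gain comes from the adaptation term $A_n$.

For one test function, the variance $v_w(\varphi)$ could also be approached by post-processing, using differences between the transitions' averages as control variates. Balancing achieves it with an unweighted sample, for test functions which need not be known during the simulation. With finitely many features, the extra cost per step is constant, and Theorem 6 describes the gain. Our results are asymptotic, and we have not studied how soon the gain appears. For positive transitions, such as random scan Gibbs updates, Proposition 4 limits the gain over the corresponding mixture to a factor of two.

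Reversibility matters because, by (5), the response of a run to its starting point is then given by the covariance operator itself. Without it the two differ, and we make no claim of optimality. The lower bounds do not cover rules which use density values or rejected proposals, or feedback which does not wane. We have also left open the exact bound when the total adaptation is of order precisely $\sqrt n$.

## Appendix A. Results for martingales

The first result follows from Burkholder's square function inequality in Hilbert space [6] and Minkowski's inequality.

**Lemma 15.** *For martingale differences $\xi_k$ in a separable Hilbert space and $q\ge2$,*

$$\Big\|\sum_k\xi_k\Big\|_q\le(q-1)\Big(\sum_k\|\xi_k\|_q^2\Big)^{1/2}.$$

The second is a special case of [16, Corollary 3.1].

**Lemma 16.** *For each $n$, let $\xi_{n,1},\dots,\xi_{n,n}$ be real martingale differences with respect to $(\mathcal F_k)$, bounded by a deterministic $o(\sqrt n)$. If $n^{-1}\sum_k\mathbb E[\xi_{n,k}^2\mid\mathcal F_{k-1}]\to\sigma^2$ in probability for a constant $\sigma^2$, then $n^{-1/2}\sum_k\xi_{n,k}\to N(0,\sigma^2)$ in distribution.*

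## Appendix B. Information inequalities

The first statement below is the van Trees inequality [11] with a squared cosine prior, whose information on $[-t,t]$ is less than $10/t^2$. The second is the Cramér–Rao inequality.

**Lemma 17.** *Let $p_\epsilon$, $|\epsilon|\le t$, be probability densities with respect to a probability measure. Suppose that they are continuously differentiable in $\epsilon$, and that $p_\epsilon$, $1/p_\epsilon$ and $\partial_\epsilon p_\epsilon$ are uniformly bounded. Let $\mathcal I(\epsilon)=\mathbb E_\epsilon[(\partial_\epsilon\log p_\epsilon)^2]$. For any statistic $\hat\mu$ and real numbers $\mu_0,\mu_1$,*

$$\sup_{|\epsilon|\le t}\mathbb E_\epsilon\big[(\hat\mu-\mu_0-\mu_1\epsilon)^2\big]\ge\frac{\mu_1^2}{\sup_{|\epsilon|\le t}\mathcal I(\epsilon)+10/t^2}.$$

*If $\hat\mu$ is bounded and $\mathbb E_\epsilon[\hat\mu]=\mu_0+\mu_1\epsilon$ for all $\epsilon$, then $\mathcal I(0)\,\mathbb E_0[(\hat\mu-\mu_0)^2]\ge\mu_1^2$.*
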